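# Blind Identification of Real Mixtures from a Single Complex Centroid: Sharp Thresholds and Closed-Form Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zarzoso and Nandi showed that rotating two independent sources by $\theta$ multiplies their $n$th-order complex centroid by $\mathrm e^{jn\theta}$. This fixes $\theta$ only modulo $2\pi/n$, and only if the source centroid is known. We extend their identity to all real mixtures and to isotropic noise whose law may depend arbitrarily on the sources. We then ask when one centroid determines, without prior information, the direction of every source with nonzero $n$th-order cumulant. For orthogonal mixtures of $q\ge2$ sources and $n\ge3$, it always does so if and only if $q\ge3$ and $(q,n)\notin\{3,4\}\times\{4,6\}$. For invertible mixtures it does so whenever $q\ge7$ and $n\ge4$, and neither number can be lowered. Finally, we give a closed-form estimator that covers every invertible mixture of $q\ge4$ sources at each order $n\ge7$ ($n\ge9$ if $q=5$). With at least four sensors, it also covers any $q$ pairwise non-collinear directions from the optimal order $2q-1$ onwards.

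**Keywords:** blind source separation, closed-form estimators, complex centroids, higher-order statistics, identifiability, signal-dependent noise.

## 1. Introduction

### 1.1. Problem and Motivation

Consider $p$ sensors observing
$$y=Mx+\varepsilon, \tag{1}$$
where $x\in\mathbb R^q$ has independent components and $M=[m_1,\dots,m_q]\in\mathbb R^{p\times q}$ is unknown. The identification stage of blind source separation (BSS) seeks the columns of $M$, up to order and scale.

Cumulant methods usually take the noise $\varepsilon$ to be Gaussian and independent of $x$. This excludes impulsive interference, as well as noise whose power follows the signal. We call the noise *isotropic* if its conditional law given $x$ is invariant under orthogonal transformations. Its radial law is unknown and may depend on $x$ in any way.

### 1.2. Closed-Form Solutions

Let $z=\mathcal Q(\theta)x$ be a noiseless rotation of two sources with $n$th-order cumulants $\kappa_1,\kappa_2$. Theorem 1 of Zarzoso and Nandi [18] states that the $n$th-order cumulant of $z_1+jz_2$, their *complex centroid*, is
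$$\xi_n(z)=\mathrm e^{jn\theta}(\kappa_1+j^n\kappa_2). \tag{2}$$
With auxiliary statistics, they derive blind estimators at orders three and four. They leave three questions open: the phase indeterminacy at higher orders, a treatment of several sources without pairwise iteration, and the effect of noise.

The fourth-order estimators were later weighted optimally [17]. For several sources they still rely on the pairwise sweeps of Comon [4], whose convergence is surveyed in [12].

### 1.3. Related Work

If the whole cumulant tensor of $Mx$ is available at some order $n\ge3$, identification of an invertible mixture is classical [9, 11]. There are underdetermined extensions [5], and methods for independent Gaussian noise [8, 10] and for structured noise independent of the sources [1]. Isotropic noise can corrupt this tensor, and the centroid is only a part of it.

The closest works that we know are the following.

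- Hsu and Kakade [7] learn mixtures of spherical Gaussians with unequal variances, a parametric instance of signal-dependent noise.
- Guo, Nie and Yang [6] decompose generic tensors of low rank from their entries with distinct indices. These entries are functions of the centroid defined below.
- Orthogonal frames in $\mathbb R^3$ are encoded by fourth-degree spherical harmonics in geometry processing [15].
- For three sensors, our question concerns dependent powers of binary quadratic forms, studied by Reznick [16].

Our results make no genericity assumption on the mixture or on the cumulants. To our knowledge, the classification in Theorem 2 and the threshold in Theorem 3(a) are new.

### 1.4. Aim and Structure

Our aim is to show that the indeterminacy of (2) is a low-dimensional effect. Section 2 extends (2) to model (1). Sections 3 and 4 treat orthogonal and invertible mixtures. Section 5 gives the estimator, and Section 6 concludes. Appendix A covers the estimator's large-sample behaviour, and Appendix B contains the proofs.

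### 1.5. Nomenclature and Notational Conventions

Throughout, $j=\sqrt{-1}$, $n\ge3$, and $\kappa_k$ is the $n$th-order cumulant of $x_k$. Cumulants of complex variables are taken without conjugation. Orthogonality refers to the bilinear form $u^\top v$. We write
$$N(u)=u^\top u,\qquad \mathcal C=\{u\in\mathbb C^p:N(u)=0\},\qquad u\odot w=uw^\top+wu^\top .$$
Thus $u\in\mathcal C$ when its real and imaginary parts are orthogonal and of equal length. The sample size is $T$.

## 2. The Centroid of a General Mixture

Define the *$n$th-order centroid* of $y$ as the function
$$\xi_n(y;u)=\operatorname{Cum}_n[u^\top y],\qquad u\in\mathcal C .$$

**THEOREM 1.** *In model (1), let the noise be isotropic, and let $x$ and $\varepsilon$ have finite moments of order $n$. Then*
$$\xi_n(y;u)=\sum_{k=1}^q\kappa_k\,(m_k^\top u)^n\qquad\text{for all }u\in\mathcal C. \tag{3}$$

For $p=2$, the cone $\mathcal C$ consists of the multiples of $(1,\pm j)^\top$. Taking $M=\mathcal Q(\theta)$ then gives (2).

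The restriction to $\mathcal C$ is essential. Take zero-mean sources and $\varepsilon=\sigma(x)\eta$, with $\eta$ standard Gaussian and independent of $x$. The noise adds
$$6N(u)\operatorname{Cov}[(u^\top Mx)^2,\sigma^2]+3N(u)^2\operatorname{Var}[\sigma^2]$$
to $\operatorname{Cum}_4[u^\top y]$.

We call a class of matrices *identifiable at order $n$* if the following holds. Whenever $M,M'$ belong to the class, $\kappa,\kappa'$ are real vectors, and
$$F(u):=\sum_k\kappa_k(m_k^\top u)^n-\sum_k\kappa'_k(m_k'^\top u)^n \tag{4}$$
vanishes on $\mathcal C$, the two sums have the same nonzero terms up to order. The centroid then determines the direction of every source with $\kappa_k\ne0$.

Every sufficiently small real number is the $n$th-order cumulant of a unit-variance variable. After rescaling, each counterexample below is therefore realized by actual sources.

## 3. Orthogonal Mixtures

We begin with the orthogonal model of [18], for any number of sources.

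**THEOREM 2.** *Let $q\ge2$ and $n\ge3$. The orthogonal $q\times q$ matrices are identifiable at order $n$ if and only if*
$$q\ge3\qquad\text{and}\qquad(q,n)\notin\{(3,4),(3,6),(4,4),(4,6)\}.$$

With five or more sources, no order suffers from phase indeterminacy or requires known source statistics.

*The Exceptions*

For $q=2$, expression (2) is unchanged if $\theta$ increases by $\pi/n$ and both cumulants change sign. Even all orders together can fail. Let $x_1=\pm1$ with equal probabilities, and let $x_2$ have characteristic function $1/\cosh t$. This is the classical van Dantzig pair [13]. Then $\mathrm E[\mathrm e^{t(x_1+jx_2)}]=1$, so every centroid vanishes.

For $n=4$ and $n=6$, there is a constant $C_n>0$ such that
$$\sum_{k=0}^3\Big(u_1\cos\frac{k\pi}4+u_2\sin\frac{k\pi}4\Big)^n=C_n(u_1^2+u_2^2)^{n/2}. \tag{5}$$
The four directions form two orthonormal bases of the plane. On $\mathcal C$, the quantity $u_1^2+u_2^2$ equals $-u_3^2$ if $q=3$, and $-(u_3^2+u_4^2)$ if $q=4$. Using (5) once or twice, respectively, gives the four sporadic exceptions.

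*Optimality Principle*

Suppose that all $\kappa_k\ne0$, and fit the right side of (3) to the centroid by least squares over the unit vectors of $\mathcal C$, with orthogonal matrix and free cumulants. Outside the exceptions, Theorem 2 shows that every global minimizer is a separating solution. This is a blind, multi-source form of the matching criterion in [18, Theorem 3].

## 4. Invertible Mixtures

Pre-whitening is generally unavailable in isotropic noise, so non-orthogonal mixtures must also be considered.

**THEOREM 3.** *Consider the class of invertible real $p\times p$ matrices, $p\ge2$.*

*(a) It is identifiable at order $n$ whenever $p\ge7$ and $n\ge4$.*

*(b) It is not identifiable at order $3$ for any $p$, nor at order $4$ for any $p\le6$.*

*(c) For $p=3,4,5,6$, it is identifiable at all orders $n\ge15,\,7,\,9,\,7$, respectively. The first two thresholds cannot be lowered.*

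In particular, the fourth-order centroid, which underlies the EML estimator of [18], identifies all invertible mixtures exactly when there are at least seven sources. Part (a) rests on the following bound.

**LEMMA 4.** *Let $p\ge7$ and $n\ge4$. A nonzero real form of degree $n$ that is divisible by $N$ is not a linear combination of $2p$ or fewer $n$th powers of real linear forms.*

For three sensors we use a classical Wronskian argument [14, 16], included for completeness.

**LEMMA 5.** *Let $m_1,\dots,m_r\in\mathbb R^3$ be nonzero and pairwise non-collinear. If the functions $(m_k^\top u)^n$ are linearly dependent on $\mathcal C$, then $2n\le(r-2)(r+1)$.*

## 5. A Closed-Form Estimation Family

Choose integers $2\le s\le p/2$, $d\ge1$ and $n\ge2d+1$. Draw a uniformly random orthogonal $p\times p$ matrix, let $V_1,V_2$ be its first two blocks of $s$ columns, and put $V=V_1+jV_2$. Then $Vt\in\mathcal C$ for all $t\in\mathbb C^s$. The vector $V^\top y$ plays the role of $z_1+jz_2$.

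*Step 1.* Contract one index of the $n$th-order cumulant tensor of $V^\top y$ with each of two independent standard complex Gaussian vectors. Arrange the results as $s^d\times s^{n-d-1}$ matrices $X_1,X_2$. Take the eigenvectors of $X_1X_2^+$ for its $q$ nonzero eigenvalues, where $^+$ denotes the pseudoinverse. Reshape each as an $s\times s^{d-1}$ matrix, and let $\tilde c_k$ be its dominant left singular vector.

*Step 2.* With $u=Vt$, solve the polynomial identity in $t$
$$\operatorname{Cum}[\,y,\underbrace{u^\top y,\dots,u^\top y}_{n-1}\,]=\sum_{k=1}^q(\tilde c_k^\top t)^{n-1}\nu_k+\gamma(t)\,Vt. \tag{6}$$
This is a linear system in the vectors $\nu_k\in\mathbb C^p$ and the coefficients of a form $\gamma$ of degree $n-2$.

*Step 3.* Output the dominant eigenvector of each matrix $\operatorname{Re}(\nu_k\nu_k^{\mathrm H})$.

Step 1 is Jennrich's method [11]. It finds $V^\top m_k$ only up to a complex factor, which is the analogue of the phase indeterminacy in (2). Step 2 removes that indeterminacy, while $\gamma$ absorbs the noise.

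**THEOREM 6.** *Under the assumptions of Theorem 1, suppose that all $\kappa_k\ne0$, that every set of at most $s$ columns of $M$ is linearly independent, and that*
$$q\le d(s-1)+1 .$$
*Then, with probability one, Steps 1–3 return the columns of $M$ up to order and real scale. The output depends on the law of $y$ only through its $n$th-order centroid.*

Sources with $\kappa_k=0$ do not appear in (3), and the theorem applies to the remaining ones.

**COROLLARY 7.** *Let $p\ge4$, $q\ge2$ and all $\kappa_k\ne0$. Under the assumptions of Theorem 1, the estimator recovers:*

*(a) every invertible mixture at each order $n\ge7$, or $n\ge9$ if $p=5$;*

*(b) every mixture with $q$ pairwise non-collinear columns at each order $n\ge2q-1$.*

*The order in (b) cannot be lowered, even given the whole noiseless cumulant tensor of that order.*

## 6. Summary, Conclusions and Outlook

The centroid identity of [18] holds for all real mixtures in isotropic noise. For orthogonal mixtures, a single centroid is ambiguous only with two sources and in four sporadic cases. For invertible mixtures of at least seven sources, it is unambiguous from order four onwards. At the orders of Corollary 7, the mixture follows from eigenvectors and one linear system, without pairwise sweeps.

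Two matters remain open. Theorem 3 leaves finitely many pairs $(p,n)$ undecided, all with $3\le p\le6$. At orders below those of Corollary 7, we prove uniqueness but give no closed-form inverse.

## Appendix A. Asymptotic Performance Analysis

Under the hypotheses of Theorem 6, let the observations be i.i.d. with finite moments of order $2n$, and fix the random choices of Section 5. Use sample cumulants, truncate $X_2$ to rank $q$ before pseudoinversion, and solve (6) by least squares.

Section B.6 shows that, at the population values, $X_2$ has rank $q$, the relevant eigenvalues are simple, and system (6) has full column rank. The matrices whose dominant vectors are extracted have rank one. The estimated directions are therefore smooth functions of the sample moments near their true values. By the delta method, their errors multiplied by $\sqrt T$ converge to a centred Gaussian law.

## Appendix B. Proofs

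We use three standard facts.

First, for $p\ge3$ the form $N$ is irreducible. A polynomial that vanishes on a dense subset of $\mathcal C$ is therefore divisible by $N$.

Second, for $n\ge3$, a linear combination of $n$th powers of linearly independent linear forms has only one representation of that kind [9, 11]. To prove identifiability of invertible matrices, it thus suffices to show that $F=0$ in (4).

Third, if $F=Ng$, differentiation and Euler's identity give, for $u\in\mathcal C$,
$$\nabla^2F(u)=cI+u\odot w,\qquad u^\top w=(n-2)c, \tag{7}$$
where $c=2g(u)$ and $w=2\nabla g(u)$.

### B.1. Proof of Theorem 1

Let $0\ne u\in\mathcal C$. Rotations in the plane of $\operatorname{Re}u$ and $\operatorname{Im}u$ multiply $u^\top\varepsilon$ by an arbitrary phase. Hence $\mathrm E[(u^\top\varepsilon)^r\mid x]=0$ for $1\le r\le n$. By the binomial formula, $u^\top y$ and $u^\top Mx$ have the same moments, and so the same cumulants, up to order $n$. Independence of the sources gives (3). ∎

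### B.2. Proof of Lemma 5

Parametrize the conic so that each $m_k^\top u$ becomes a polynomial $P_k(\tau)$ of degree two. These polynomials are pairwise coprime, because a zero $u$ of $m_k^\top u$ determines the line of $m_k$ as the normal to $\operatorname{Re}u$ and $\operatorname{Im}u$.

We may assume that the relation is minimal and that $n>r-2$. The Wronskians of any $r-1$ of the $P_k^n$ are then nonzero and proportional to one another. They are divisible by every $P_k^{n-r+2}$. Choosing a basis with distinct degrees shows that their degree is at most $(r-1)(2n-r+2)$. Thus $2r(n-r+2)\le(r-1)(2n-r+2)$, which is the claim. ∎

### B.3. Proof of Theorem 2

Necessity was shown in Section 3. Let $q\ge3$, let $(a_i)$ and $(b_k)$ be orthonormal bases, and suppose that
$$F=\sum_i\kappa_i(a_i^\top u)^n-\sum_k\kappa'_k(b_k^\top u)^n$$
is a nonzero multiple of $N$. We show that $(q,n)$ is exceptional. Call the bases *linked* if no proper nonzero subspace is spanned both by some of the $a_i$ and by some of the $b_k$.

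*Case 1: $n=3$.*

Write $F=3N(u)\,v^\top u$ with $v\ne0$. Contracting its symmetric tensor with $a_i$ and $b_k$ gives
$$(a_i^\top b_k)(\kappa_ia_i-\kappa'_kb_k-v)=(v^\top a_i)b_k+(v^\top b_k)a_i .$$
Choose $i$ with $v^\top a_i\ne0$. The identity forces $a_i^\top b_k\ne0$, and then $v\in\operatorname{span}(a_i,b_k)$, for every $k$. Since the $b_k$ do not lie in a plane, $v$ is parallel to $a_i$. By symmetry, $v$ is also parallel to some $b_k$. Then $a_i^\top b_l=0$ for $l\ne k$, a contradiction.

From now on, $n\ge4$.

*Case 2: the bases are not linked.*

There is an orthogonal splitting $u=(u',u'')$ with $F=F_1(u')+F_2(u'')$. For real $u'$ and a real unit vector $e$ in the second block, $(u',j|u'|e)\in\mathcal C$. Hence $F_1(u')=-j^n|u'|^nF_2(e)$. It follows that $n=2m$ is even, and that $F_1$ and $F_2$ are nonzero multiples of $|u'|^n$ and $|u''|^n$.

In a block of dimension $\delta$, the form $|u|^{2m}$ is thus a combination of at most $2\delta$ powers. This form is proportional to $\mathrm E(\eta^\top u)^{2m}$ with $\eta$ standard Gaussian. Its matrix of derivatives, indexed by pairs of monomials of degree $m$, is therefore a positive definite moment matrix. Each power contributes rank one to that matrix, so
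$$\binom{\delta+m-1}{m}\le2\delta .$$
This leaves $\delta=1$, or $\delta=2$ with $m\le3$, or $(\delta,m)=(3,2)$.

In the last case, differentiate along $a_1,a_2$ and along $a_1,a_3$ within the block. This shows that $a_1\odot a_2$ and $a_1\odot a_3$ are both diagonal in the basis $(b_k)$, which is impossible because they do not commute. Both blocks therefore have dimension at most two, and one has dimension two. So $q\le4$ and $n\in\{4,6\}$.

*Case 3: linked bases, $q\ge4$.*

Fix $i\ne l$. Put $u=a_i+ja_l$, $z_k=b_k^\top u$ and $\Pi=\operatorname{span}_{\mathbb C}(a_i,a_l)$. After rescaling $c$ and $w$ by $1/(n(n-1))$, (7) reads
$$E:=\sum_k(\kappa'_kz_k^{n-2}+c)\,b_kb_k^\top=\kappa_ia_ia_i^\top+j^{n-2}\kappa_la_la_l^\top-u\odot w. \tag{8}$$
The range of $E$ is spanned by some of the $b_k$ and lies in $\Pi+\mathbb Cw$.

Suppose that $w\notin\Pi$. Applying $E$ to a vector orthogonal to $\Pi$ but not to $w$ shows that the range contains $u$. It is closed under conjugation, so it contains $\Pi$. As the bases are linked, it has dimension three, say
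$$\operatorname{span}(b_1,b_2,b_3)=\Pi\oplus\mathbb Ce,$$
with $e$ a real unit vector orthogonal to $\Pi$. Then $z_4=0$, so $c=0$, and $\kappa'_kz_k\ne0$ for $k\le3$.

The vector $u+\tau(e+jb_4)$ lies in $\mathcal C$ for all $\tau$. The coefficients of $\tau,\tau^2,\tau^3$ in $F$ give
$$\sum_{k\le3}\kappa'_kz_k^n\,\alpha_k^r=0\quad(r=1,2,3),\qquad \alpha_k=e^\top b_k/z_k .$$
Some $\alpha_k$ is nonzero. The nonzero ones are distinct, since $1/\alpha_k$ determines the line of $b_k$. This contradicts the invertibility of Vandermonde matrices.

Hence $w\in\Pi$, and $E=0$ unless $\Pi$ contains some $b_k$. Such a $b_k$ has nonzero components along both $a_i$ and $a_l$. By orthogonality of the $b_k$, the pairs $\{i,l\}$ for which this happens are disjoint. The other pairs therefore form a connected graph on $\{1,\dots,q\}$.

For each of these other pairs, $E=0$. Evaluating (8) as a quadratic form at $u$, taking its trace, and reading off its coefficients give, respectively,
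$$\kappa_i+j^n\kappa_l=0,\qquad \kappa_i=(n-2)c,\qquad \kappa'_kz_k^{n-2}=-c\quad\text{for all }k .$$
So all $|\kappa_i|$ have a common value $K$, and by symmetry all $|\kappa'_k|$ have a common value $K'$. Moreover $(n-2)K'|z_k|^{n-2}=K$ and $\sum_k|z_k|^2=2$.

Since $F\ne0$, both $K$ and $K'$ are positive. Thus $n=2m$ is even, $|z_k|^2=2/q$, and $(n-2)K'=(q/2)^{m-1}K$. The same equation holds with $K$ and $K'$ exchanged, so
$$(q/2)^{m-1}=2(m-1).$$
For $q\ge4$, this forces $q=4$ and $m\in\{2,3\}$.

*Notation for the remaining cases.*

Now $q=3$ and the bases are linked. Single out one axis, say $a_3$, and put $u=a_1+ja_2$, $z_k=b_k^\top u$ and $c_k=b_k^\top a_3$. Orthonormality gives
$$|z_k|^2=1-c_k^2>0,\qquad z_k\bar z_l=-c_kc_l\pm jc_h\quad\text{for }\{k,l,h\}=\{1,2,3\}. \tag{9}$$
At most one $c_k$ vanishes.

*Case 4: $q=3$, $n=5$.*

By symmetry, assume $\kappa'\ne0$. Put $\omega_k=\kappa'_kz_k^5$, $\alpha_k=c_k/z_k$ and $\beta_k=\bar z_k/z_k$. Evaluating $F$ at $u+2\tau a_3-\tau^2\bar u\in\mathcal C$ gives
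$$\sum_k\omega_k(1+2\alpha_k\tau-\beta_k\tau^2)^5=\kappa_1(1-\tau^2)^5+j\kappa_2(1+\tau^2)^5+32\kappa_3\tau^5 .$$
The coefficients of $\tau$ and $\tau^3$ yield
$$\sum_k\omega_k\alpha_k=0,\qquad\sum_k\omega_k(2\alpha_k^3-\alpha_k\beta_k)=0. \tag{10}$$
At least two $\kappa'_k$ are nonzero. Otherwise the first equation, applied to each of the three axes, would make some $b_k$ zero.

By (9), $\beta_k+\beta_l=-2\alpha_k\alpha_l$ for $k\ne l$. Hence $\beta_k=2\alpha_k^2-2e_1\alpha_k+e_2$, where $e_1,e_2$ are the elementary symmetric functions of the $\alpha_k$. Equations (10) then give
$$e_1\sum_k\omega_k\alpha_k^2=0 .$$

Suppose that the sum vanishes. Then the vector $(\kappa'_kc_kz_k^3)_k$ is orthogonal to both $(z_k)$ and $(c_k)$, so it is a multiple of $(z_k)$. Thus $\kappa'_kc_kz_k^2$ does not depend on $k$. Its value is nonzero, since at most one $\kappa'_k$ and at most one $c_k$ vanish. So all $c_k\ne0$, and $z_1\bar z_2$ is real or purely imaginary. This contradicts (9).

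Therefore $e_1=\sum_kc_k\bar z_k/(1-c_k^2)=0$. The real vector $(c_k/(1-c_k^2))_k$ is then parallel to $(c_k)$, so the nonzero $c_k$ have equal moduli.

This holds for each axis. Up to signs and order, each row of $(a_i^\top b_k)$ is therefore $(1,1,1)/\sqrt3$ or $(1,1,0)/\sqrt2$, and two rows have the same type. Two rows of the first type cannot be orthogonal. Two orthogonal rows of the second type have the same support, which is impossible for linked bases.

*Case 5: $q=3$, $n\ge7$ odd.*

For odd $n$, we have $|\operatorname{Re}\zeta^n|\le n|\zeta|^{n-1}|\operatorname{Re}\zeta|$. Put $\rho_k=1-c_k^2$. By (9) and the arithmetic–geometric mean inequality, for $k\ne l$,
$$2\big|\kappa'_k\kappa'_l\operatorname{Re}(z_k\bar z_l)^n\big|\le n\big(\kappa_k'^2c_k^2\rho_k^{n-2}\rho_l+\kappa_l'^2c_l^2\rho_l^{n-2}\rho_k\big).$$
Since $\sum_{l\ne k}\rho_l=1+c_k^2$, it follows that
$$\kappa_1^2+\kappa_2^2=\Big|\sum_k\kappa'_kz_k^n\Big|^2\le\sum_k\kappa_k'^2\,\phi_n(c_k^2), \tag{11}$$
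where $\phi_n(t)=(1-t)^{n-2}\big(1+(n-2)t+(n+1)t^2\big)$. On $[0,1]$ we have $\phi_{n+1}\le\phi_n$, so we may replace $\phi_n$ by $\phi=\phi_7$. This function satisfies $\phi(0)=1$ and $\phi'(t)=-14t(1+4t)(1-t)^4$.

We claim that $\phi(1-2t)+\phi(t)<1$ for $0<t\le1/3$. The ratio $(1-\phi(t))/t^2$ decreases, because $(1+4t)(1-t)^4$ does. The ratio $\phi(1-v)/v^2=v^3(14-21v+8v^2)$ increases for $0<v\le2/3$. So it suffices to check $t=1/3$, where $\phi(1/3)=1024/2187<1/2$.

For fixed $k$, the three numbers $(a_i^\top b_k)^2$ sum to one and are less than one. If the largest is $1-2t$, the second largest is at least $t$. The claim gives $\sum_i\phi((a_i^\top b_k)^2)<2$.

Summing (11) over the three axes now yields $\|\kappa\|\le\|\kappa'\|$, with strict inequality if $\kappa'\ne0$. The same holds with the bases exchanged. Hence $\kappa=\kappa'=0$, a contradiction.

*Case 6: $q=3$, $n=2m\ge8$.*

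By Lemma 5, the three powers from either basis are linearly independent on $\mathcal C$. The common restriction $\xi$ of the two sums is therefore nonzero. Let $\Gamma$ be the closed group of rotations preserving $\xi$. It is not $SO(3)$, since rotations can multiply any $u\in\mathcal C$ by any phase.

The half-turns about the $a_i$, and those about the $b_k$, generate two Klein four-subgroups of $\Gamma$ with no common axis. Among the proper closed subgroups of $SO(3)$, only the icosahedral and octahedral groups contain such a pair.

In the icosahedral group, the axes of each four-subgroup are permuted cyclically by some element. This forces $\kappa_1=\kappa_2=\kappa_3$. Then $\Gamma$ contains a quarter-turn, which the icosahedral group does not.

In the octahedral case, use the axes of the cube as coordinates. The coordinate four-subgroup shares an axis with each of the others. We may therefore take the $a_i$ along $(1,\pm1,0)$ and $(0,0,1)$. Invariance under the quarter-turn about the last axis gives
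$$\xi(u)=\mu\big[(u_1+u_2)^n+(u_1-u_2)^n\big]+\lambda u_3^n .$$
This function must be invariant under permutations of the coordinates.

From $\xi(1,j,0)=\xi(0,j,1)$ we get $\lambda=\mu\big(2^{m+1}\cos(m\pi/2)-2(-1)^m\big)$. So $\mu\ne0$, and we take $\mu=1$. From $\xi(1,1,j\sqrt2)=\xi(j\sqrt2,1,1)$ we get
$$4^m+\lambda\big((-2)^m-1\big)=2\operatorname{Re}(1+j\sqrt2)^{2m}.$$
The left side equals $4^m-2^{m+1}-2$ for odd $m$, $2-4^m$ for $m\equiv2\pmod4$, and $4^m+2(2^m-1)^2$ for $m\equiv0\pmod4$. For $m\ge4$ its modulus exceeds $2\cdot3^m$, which bounds the right side. This contradiction completes the proof. ∎

### B.4. Proof of Lemma 4

Let $F\ne0$ be divisible by $N$ and be a combination of $r$ powers $(m_k^\top u)^n$. Let $\mathcal H$ be the complex span of the Hessians $\nabla^2F(u)$, $u\in\mathbb C^p$. It lies in the span of the $m_km_k^\top$, so $r\ge\dim\mathcal H$.

Write $F=N^eg$ with $N\nmid g$. If $e\ge2$, the polynomial matrix $N^{2-e}\nabla^2F$ takes values in $\mathcal H$ and equals $4e(e-1)g(u)\,uu^\top$ on $\mathcal C$. These matrices span the traceless symmetric matrices, so $r\ge p(p+1)/2-1>2p$.

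Assume now that $e=1$. With $w=w(u)$ as in (7), define
$$W=\operatorname{span}_{u\in\mathcal C}w(u),\qquad \mathcal S=\operatorname{span}_{u\in\mathcal C}u\odot w(u),\qquad\mathcal H_0=\operatorname{span}_{u\in\mathcal C}\nabla^2F(u).$$
The space $W$ is closed under conjugation, and $t=\dim W\ge1$ by (7). Also by (7), $\mathcal H_0$ is the image of $\mathcal S$ under the invertible map $S\mapsto S+\operatorname{tr}(S)I/(2n-4)$. So $\dim\mathcal H_0=\dim\mathcal S$.

*A dimension count.*

Let $U\subset\mathbb C^p$ be a subspace that does not contain $W$. Write $\pi_U$ for the quotient map, and also for the map it induces on symmetric tensors.

The closure of $\pi_U\mathcal C$ has dimension $\delta(U)$, where $\delta(0)=p-1$ and $\delta(U)=p-\dim U$ for $U\ne0$. Indeed, a generic line parallel to a given nonzero vector meets $\mathcal C$.

Consider the homogeneous map $u\mapsto\pi_Uu\odot\pi_Uw(u)$ on $\mathcal C$. It is generically nonzero, and a nonzero value determines the line of $\pi_Uu$ up to two choices. Its differential at a generic point $u_*\in\mathcal C$ therefore has rank at least $\delta(U)$.

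The image of this differential lies in $\pi_U\mathcal S$. By the product rule, it vanishes in the further quotient by $U'=U+\operatorname{span}(u_*,w(u_*))$. Hence
$$\dim\pi_U\mathcal S\ge\delta(U)+\dim\pi_{U'}\mathcal S. \tag{12}$$
Starting from $U_0=0$, we iterate with $U_{i+1}=U_i'$ for as long as $W\not\subset U_i$. Note that $\dim U_i\le2i$.

*Case 1: $t\ge p-2$.*

The first two generic points, together with $W$, span $\mathbb C^p$. Since $\dim U_i\le6<p$ for $i\le3$, neither $U_2$ nor $U_3$ contains $W$. Nor does $U_1$, because $t\ge5$. Four applications of (12) give
$$r\ge(p-1)+(p-2)+(p-4)+(p-6)=4p-13>2p .$$

In the other cases, $t\le p-3$. Use real orthonormal coordinates $u=(u',u'')$ adapted to $W\oplus W^\perp$, and let $\nabla''$ be the gradient in $u''$. Then $\nabla''g$ vanishes on $\mathcal C$.

*Case 2: $t\le p-3$ and $\nabla''g\not\equiv0$.*

Write $\nabla''g=N^ah$, where $a\ge1$ and the polynomial vector $h$ does not vanish identically on $\mathcal C$. Symmetry of the second derivatives of $g$ shows that $hu''^\top$ is symmetric on $\mathcal C$. At a generic point of $\mathcal C$, it is thus a nonzero multiple of $u''u''^\top$. Direct differentiation gives, on $\mathcal C$,
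$$N^{-a}\big(\nabla''^2F-2gI\big)=(4+2a)\,hu''^\top,$$
where the left side is a polynomial matrix.

Consider the linear map that sends a matrix in $\mathcal H$ to the traceless part of its $W^\perp$ block. Since $u''$ ranges over a dense subset of $W^\perp$, this map is onto the traceless symmetric matrices. It annihilates $\mathcal H_0$, by (7). Therefore
$$r\ge\dim\mathcal S+\binom{p-t+1}2-1 .$$
If $t=1$, this is at least $p(p-1)/2-1>2p$. If $t\ge2$, then $W\not\subset U_1$, because the first generic point lies outside $W$. Two applications of (12) then give $r\ge(2p-3)+5>2p$.

*Case 3: $t\le p-3$ and $g=g(u')$.*

We adapt the apolarity argument of [2]. Keep only the indices $k$ for which the $W^\perp$ component of $m_k$ is nonzero. Let $\mathcal E$ be the span of the corresponding powers $(m_k^\top u)^i$, $0\le i\le n-1$. Choose $v\in W^\perp$ with $v^\top m_k\ne0$ for all these $k$.

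The derivative $\partial_v$ maps $\mathcal E$ onto its part of degree at most $n-2$. Its kernel thus has the same dimension as the part of degree $n-1$, which is at most $r$.

The space $\mathcal E$ is closed under differentiation and contains the components of $\nabla''F=2g(u')u''$. It therefore contains every product $h(u')\ell(u'')$, where $h$ is a derivative of $g$ of any order and $\ell$ is affine.

The polynomial $g$, its $t$ first derivatives and the constant $1$ are linearly independent, since $\deg g\ge2$ and $\nabla g$ spans $W$. The affine functions with $\partial_v\ell=0$ form a space of dimension $p-t$. Hence
$$r\ge(t+2)(p-t)\ge3(p-1)>2p .\qquad∎$$

### B.5. Proof of Theorem 3

(a) The form (4) is divisible by $N$ and involves at most $2p$ powers. Lemma 4 gives $F=0$.

(b) At order three, use the following identity (compare [3]):
$$\sum_{i=2}^p\big[(u_1+u_i)^3+(u_1-u_i)^3\big]+(8-2p)u_1^3=6u_1N(u).$$
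The forms $u_1,u_1+u_2,\dots,u_1+u_p$ are a basis, and so are $u_1,u_1-u_2,\dots,u_1-u_p$.

At order four, Section 3 covers $p\le4$. For $p=5,6$, split the coordinates into blocks of sizes $2+3$ or $3+3$, and note that $N(u')^2-N(u'')^2$ vanishes on $\mathcal C$. A planar block is decomposed by (5).

For a block of size three, use the six axes through the vertices of an icosahedron. The invariant harmonic polynomials of its rotation group have the classical generating function
$$\frac{1+t^{15}}{(1-t^6)(1-t^{10})}.$$
There are none of degree $2$ or $4$, so the sum of the six fourth powers is a positive multiple of the squared quadratic form of the block. Any three of the axes are linearly independent. The $2p$ directions thus split into two bases, as required.

(c) For $p=3$, Lemma 5 with $r\le6$ excludes all $n\ge15$. There is no invariant harmonic polynomial of degree $14$, so the sum of the fourteenth powers over the six icosahedral axes vanishes on $\mathcal C$. This known identity [16] is a counterexample at $n=14$.

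For $p=4,5,6$, take $s$ and $d$ as in Section B.7. Apply Theorem 6 to the nonzero terms of both mixtures, with the same random choices. The directions agree. The coefficients then agree as well, because the powers are linearly independent on the range of $V$ (Section B.6). Section 3 gives a counterexample at $(p,n)=(4,6)$. ∎

### B.6. Proof of Theorem 6

Put $c_k=V^\top m_k$. Any given set of at most $s$ of these vectors is linearly independent when the range of $V_1$ contains the corresponding columns of $M$. Such choices exist in both components of the orthogonal group. By analyticity, all these sets are almost surely linearly independent.

For each $k$, divide the other $q-1$ vectors into $d$ groups of size at most $s-1$. For each group, choose a linear form that vanishes on it and equals one at $c_k$. The product $L_k$ of these forms has degree $d$ and satisfies $L_k(c_l)=\delta_{kl}$. The tensors $c_k^{\otimes i}$ are therefore linearly independent for every $i\ge d$.

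By Theorem 1, the tensor in Step 1 is $\sum_k\kappa_kc_k^{\otimes n}$. If $\alpha_1,\alpha_2$ are the contracting vectors, then
$$X_i=A\operatorname{diag}(\kappa_k\,\alpha_i^\top c_k)\,B^\top,$$
where $A=[c_k^{\otimes d}]_k$ and $B=[c_k^{\otimes(n-d-1)}]_k$ have full column rank. Thus
$$X_1X_2^+=A\operatorname{diag}\big(\alpha_1^\top c_k/\alpha_2^\top c_k\big)A^+ .$$
The ratios are almost surely distinct and nonzero. After relabelling, $c_k=\lambda_k\tilde c_k$ with $\lambda_k\ne0$.

Theorem 1 also gives $\operatorname{Cum}_n[u^\top y]=\sum_k\kappa_k(m_k^\top u)^n+N(u)g(u)$ on $\mathbb C^p$, for some form $g$. Taking the gradient at $u=Vt$ shows that (6) has the solution
$$\nu_k=\kappa_k\lambda_k^{n-1}m_k,\qquad\gamma(t)=\tfrac2n\,g(Vt).$$
The vectors $\nu_k$ do not depend on $g$, and Step 3 turns them into the real directions $m_k$. It remains to show that this solution is unique.

First, an identity $\sum_k(c_k^\top t)^{n-1}(v_k^\top t)=0$ forces all $v_k=0$. Pairing it with any form $P$ of degree $n$ gives $\sum_kv_k^\top\nabla P(c_k)=0$. Take $P=L_k^2R$, where $R$ has degree $n-2d\ge1$. The terms with index different from $k$ vanish. The vector $w=\nabla R(c_k)$ is arbitrary, and
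$$\nabla P(c_k)=w+\frac{2\,c_k^\top w}{n-2d}\,\nabla L_k(c_k).$$
This linear function of $w$ has determinant $1+2d/(n-2d)\ne0$. Hence $v_k=0$.

Now take a solution of the homogeneous version of (6), and form its exterior product with $Vt$:
$$\sum_k(\tilde c_k^\top t)^{n-1}\,\nu_k\wedge Vt=0 .$$
The previous paragraph, applied to each component, gives $\nu_k\wedge Vt=0$ for all $t$. Since $V$ has rank $s\ge2$, every $\nu_k$ is zero, and then $\gamma=0$. ∎

### B.7. Proof of Corollary 7

For (a), take $s=\lfloor p/2\rfloor$, with $d=3$ if $p\ne5$ and $d=4$ if $p=5$. For (b), take $s=2$ and $d=q-1$.

For sharpness, let $n\le2q-2$ and choose $2q$ distinct directions in one plane. Their $n$th powers lie in a space of dimension $n+1<2q$, and any $n+1$ of them are linearly independent. They therefore satisfy a relation in which every coefficient is nonzero. Splitting it into halves gives two different mixtures with the same $n$th-order cumulant tensor. ∎
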